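# Haplotype Assembly of Smoothed Polyploids from Any Well-Spread Read Layout at Constant Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Existing performance guarantees for matrix and tensor approaches to polyploid haplotype assembly assume that reads sample the variant sites uniformly at random and that the haplotypes are incoherent and well conditioned. Real reads have local and irregular layouts, and without assumptions the problem is NP-hard.

**Results:** We give a polynomial-time algorithm with a guarantee for every read layout and every ploidy. The haplotypes may be adversarial, except that each must carry a private allele at a random set of sites of some fixed positive density. Reads have independent origins and independent errors of known rate, and may cover as few as two sites. Suppose the coverage of a typical site and the effective number of sites linked to it both exceed a constant that does not depend on the haplotype length. Then the expected rate of switch and allele errors is at most ε, and the expected minimum error correction (MEC) score exceeds the expected number of sequencing errors by at most ε per observed entry. For randomly placed paired-end reads whose insert lengths vary over a range of at least logarithmic size, comparable to their mean, constant coverage gives a correct phasing rate of 1−ε over the whole block. Unless NP ⊆ BPP, the MEC guarantee fails for triploids if either the random private alleles or the condition on linked sites is dropped.

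**Conclusion:** On well-spread layouts, a small amount of randomness in the haplotypes replaces uniform sampling, incoherence and conditioning. The results extend to mixtures of an unknown number of strains whose abundances are unknown but bounded below.

**Keywords:** Haplotype assembly, Polyploids, Smoothed analysis, Semidefinite programming

## Background

Haplotype assembly seeks the k homologous sequences of an organism from short, erroneous reads of unknown origin. Its most common objective is the minimum error correction (MEC) score [1]. Minimizing this score is NP-hard [2], and the problem is also hard to approximate [3]. For diploids with gapless reads there is a quasi-polynomial approximation scheme [4].

Much more is known about diploids when errors are random. The required coverage has been determined for uniformly placed reads [5] and for local reads [6, 7]. Arbitrary layouts can be treated by algorithms for semi-random correlation clustering, unique games and parity constraints [8–10]. These algorithms need each measurement to be a noisy bijection between the labels of two sites, or a noisy test of their equality. A diploid read has this form, since one haplotype determines the other at heterozygous sites. A polyploid read does not, because it says nothing about how the other k−1 haplotypes continue.

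Polyploid assemblers such as HapTree [11], H-PoP [12] and ComHapDet [13] have therefore been assessed mainly by experiment. The closest work to ours is that of Hashemi, Zhu and Vikalo [14]. Building on [15], they encode the reads as a sparse tensor and state bounds on the MEC score and correct phasing rate (CPR) of their algorithm AltHap. Those bounds assume uniform sampling, incoherence, a bounded condition number, and a number of sites per read that grows with the ploidy. Their simulations, in contrast, use paired-end reads with long inserts, which cover few sites and are far from uniform. They leave viral and bacterial mixtures to future work.

In this paper, we prove a guarantee for polyploids on arbitrary layouts. In the spirit of smoothed analysis [16], we allow worst-case haplotypes with a small random component. The layout enters the bound through a single local statistic, and no expansion or connectivity is needed for it. We derive bounds on the MEC score and the CPR, treat paired-end reads with long inserts, and show that the two main assumptions cannot be removed.

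Several ideas are borrowed. The one-hot encoding is that of [14]. Alleles carried by a single homolog are a classical tool of polyploid linkage mapping [17]. Grothendieck's inequality was applied to sparse random data in [18]. Our central lemma is related to the rigidity view of matrix completion [19] and to subsampling theorems for semidefinite programs [20]. The final rounding follows [21].

## Methods

### Problem formulation

Let $\mathcal A$ be the set of four nucleotides and let $[n]=\{1,\dots,n\}$. The unknown $V$ consists of $k$ haplotypes of length $m$, and $x_j:[k]\to\mathcal A$ is its $j$th column. Sites may be homozygous, biallelic or polyallelic, and genotypes are not given. Haplotype $h$ has a *private allele* at $j$ if no other haplotype carries $x_j(h)$.

A *layout* is a list of sets $\Omega_1,\dots,\Omega_n\subseteq[m]$, where read $i$ covers the $L_i=|\Omega_i|\ge2$ sites in $\Omega_i$. Site $j$ is covered by $c_j\ge1$ reads, and $|\Omega|=\sum_iL_i$ is the number of observed entries.

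**Definition 1** A *smoothed instance* on a fixed layout is generated as follows.

1. Each site independently receives a mark $\tau_j\in\{0,1,\dots,k\}$, with $\Pr(\tau_j=h)=\sigma>0$ for every $h\in[k]$.
2. An adversary who knows the layout and the marks chooses $V$. The only restriction is that haplotype $h$ has a private allele at $j$ whenever $\tau_j=h$.
3. Each read independently copies haplotype $h$ with probability $\alpha_h\ge\alpha>0$. Each entry is then independently replaced, with probability $p_e<3/4$, by a uniformly chosen other nucleotide.
4. The adversary alters at most $\gamma|\Omega|$ entries.

The algorithm receives the reads and the numbers $\sigma,\alpha,p_e$. It does not receive $k$, the abundances $\alpha_h$ or the marks. An ordinary $k$-ploid sample has $\alpha_h=1/k$ and $\gamma=0$. We write
$$\theta=1-4p_e/3,\qquad K=2/(\sigma\alpha),$$
and note that $k\le K$.

Steps 1 and 2 cover arbitrary haplotypes whose letters undergo independent, uniform point mutations at a rate $\mu\in(0,3/4]$. One may take $\sigma=(\mu/3)^k$ in general. If the original columns have at most three alleles, one may take $\sigma=\mu(1-\mu)^{k-1}/3$, since a single mutation to an absent letter creates a private allele.

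Choose an observed entry uniformly, and then another entry of the same read. The resulting pair of sites, called a *link*, has distribution
$$Q_{jj'}=\frac1{|\Omega|}\sum_{i:\,j,j'\in\Omega_i}\frac1{L_i-1}\quad(j\ne j'),\qquad Q_{jj}=0.$$
Its marginal is $\pi_j=c_j/|\Omega|$. The matrix $P_{jj'}=Q_{jj'}/\pi_j$ is stochastic and reversible with respect to $\pi$.

**Definition 2** The *effective number of partners* of site $j$ is $d_j=1/\sum_{j'}P_{jj'}^2$. The *spread parameter* of the layout is
$$\Delta=\sum_j\pi_j\left(c_j^{-1/2}+d_j^{-1/2}\right).\tag{1}$$

We call a layout well spread if $\Delta$ is small. If all reads at $j$ cover at least $L$ sites, then $d_j\ge L-1$. Reads covering only two sites also give a large $d_j$ when they link $j$ to many different sites, as variable inserts do.

For an estimate $\hat V$ with columns $\hat x_j$, the score $\mathrm{MEC}(\hat V)$ is the sum over reads of the Hamming distance to the nearest estimated haplotype. The CPR is the fraction of the $mk$ alleles that are correct under the best matching of estimated to true haplotypes.

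A disconnected layout cannot determine a single matching for all sites. We therefore also use a version of the switch, or vector, error rate [11] adapted to the layout:
$$\mathrm{SD}(\hat V,V)=\min_{\rho_1,\dots,\rho_m}\Big[\sum_j\pi_j\mathbf 1\{\hat x_j\ne x_j\circ\rho_j\}+\sum_{j,j'}Q_{jj'}\mathbf 1\{\rho_j\ne\rho_{j'}\}\Big].\tag{2}$$
Here each $\rho_j$ is a permutation of $[k]$. This *switch distance* charges for incorrect columns and for links across which the haplotypes switch, and it is at most 1. If $\hat V$ has the wrong number of haplotypes, we set $\mathrm{SD}=1$ and $\mathrm{CPR}=0$.

### The RigidHap algorithm

Let $R_{ij}\in\{0,1\}^4$ be the one-hot encoding of an observed entry, and put $r_{ij}=\theta^{-1}(R_{ij}-\frac{p_e}{3}\mathbf 1)$. We use the statistics
$$\hat G_{ja,j'b}=\frac1{|\Omega|}\sum_{i:\,j,j'\in\Omega_i}\frac{r_{ij}(a)\,r_{ij'}(b)}{L_i-1}\quad(j\neq j'),\qquad \hat g_{ja}=\frac1{|\Omega|}\sum_{i:\,j\in\Omega_i}r_{ij}(a),\tag{3}$$
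with $\hat G_{ja,jb}=0$. For a family of Euclidean vectors $z=(z_{ja})$ indexed by sites and alleles, let
$$G(z)_{ja,j'b}=Q_{jj'}\langle z_{ja},z_{j'b}\rangle,\qquad g(z)_{ja}=\pi_j\|z_{ja}\|^2.$$
The true haplotypes correspond to the vectors
$$v_{ja}=\sum_{h:\,x_j(h)=a}\sqrt{\alpha_h}\,e_h\in\mathbb R^k.$$
Before the adversarial alterations, $\mathbb E[\hat G\mid V]=G(v)$ and $\mathbb E[\hat g\mid V]=g(v)$.

The Grothendieck norm $\|M\|_G$ is the maximum of $\sum_{s,t}M_{st}\langle a_s,b_t\rangle$ over vectors $a_s,b_t$ of length at most one. We fit the statistics by minimizing
$$F(z)=\|G(z)-\hat G\|_G+\|g(z)-\hat g\|_1\quad\text{subject to }\|z_{ja}\|\le1.\tag{4}$$
This norm is computable by semidefinite programming [22], and (4) is convex in the Gram matrix of $z$. No rank constraint is imposed.

**Algorithm 1** RigidHap

1. **Fit.** Find a minimizer $z$ of (4).
2. **Find local haplotypes.** For each site $j$:
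   - Give every vector $z_{j'b}$ the weight $P_{jj'}$.
   - Call a vector of positive weight *popular* if its squared norm is at least $\alpha/2$ and the vectors within distance $\alpha/10$ of it have total weight at least $\sigma/4$.
   - Scan the popular vectors by increasing norm. Keep a vector if its inner product with each vector already kept is below $\alpha/2$. Denote the kept vectors by $y_{j1},y_{j2},\dots$

   Let $\hat k$ be the most probable number of kept vectors under $\pi$.
3. **Call and match.** Let $A_j(t)$ be the allele $a$ with $\langle z_{ja},y_{jt}\rangle\ge\alpha/2$. For each link, let $M_{jj'}(t)$ be the index $t'$ with $\langle y_{jt},y_{j't'}\rangle\ge\alpha/2$. Where these rules do not define a map $[\hat k]\to\mathcal A$ or a permutation of $[\hat k]$, choose one arbitrarily.
4. **Synchronize.** Over vectors $u_{j1},\dots,u_{j\hat k}$ that are orthonormal for each $j$, minimize
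$$\sum_{j,j'}Q_{jj'}\sum_t\|u_{jt}-u_{j',M_{jj'}(t)}\|^2.$$
5. **Round.** Draw one standard Gaussian vector $\omega$. Let $\operatorname{rk}_j(t)$ be the rank of $\langle\omega,u_{jt}\rangle$ among the $\hat k$ values at site $j$. Output $\hat x_j(\operatorname{rk}_j(t))=A_j(t)$.

Steps 1 and 4 can be solved to any inverse-polynomial accuracy in polynomial time. We describe exact solutions, since an additive error of $1/|\Omega|\le\Delta$ in the objectives affects only the constants below.

### Performance analysis of RigidHap

All proofs are in Additional file 1, which follows the Conclusion.

**Theorem 1** *There is a universal constant $C$ such that, for every layout and every smoothed instance on it, the output of RigidHap satisfies*
$$\mathbb E\,\mathrm{SD}(\hat V,V)\le\varepsilon:=\frac{K^C}{\theta}\sqrt{\Delta+\gamma}.\tag{5}$$

The main step is a rigidity property of (4). Private alleles of the same haplotype have equal true vectors, so the fit forces their vectors to be close along most links that join them. These alleles sit on a random set of sites. We show that their vectors consequently extend to a slowly varying field on the whole layout. The $k$ fields form a nearly orthogonal frame at most sites, and the adversarial columns can be read off in this frame.

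**Remark 1** For $\gamma=0$, error $\varepsilon$ is attained once all $c_j$ and $d_j$ exceed $K^{O(1)}(\theta\varepsilon)^{-4}$. This quantity does not depend on $m$ or $n$. For a $k$-ploid sample it is polynomial in $k$ and $1/\sigma$.

Say that the layout has *conductance* $\phi>0$ if $\sum_{j\in S,j'\notin S}Q_{jj'}\ge\phi\,\pi(S)$ whenever $\pi(S)\le1/2$.

**Theorem 2** *In the setting of Theorem 1, the following hold.*

*(a) On every layout,*
$$\mathbb E\,\mathrm{MEC}(\hat V)\le(p_e+\gamma+\varepsilon)|\Omega|.\tag{6}$$

*(b) If $\gamma=0$ and $\mathrm{OPT}$ is the smallest MEC score of any $k$ haplotypes, then*
$$\mathbb E\,\mathrm{MEC}(\hat V)\le\mathbb E\,\mathrm{OPT}+\Big(\varepsilon+\sqrt{\tfrac{n\ln k+mk\ln4}{2|\Omega|}}\Big)|\Omega|.$$

*(c) If the layout has conductance $\phi$ and $\pi_j\ge b/m$ for all $j$, where $b>0$, then*
$$\mathbb E\,\mathrm{CPR}\ge1-\frac{\varepsilon}{b\phi}.\tag{7}$$

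**Remark 2** The MEC bound stated in [14] for uniform sampling has leading term $2p_e|\Omega|$. Bound (6) has leading term $p_e|\Omega|$ and holds on every layout. Its additive term does not vanish with $p_e$. Theorem 4(b) shows that some such term is unavoidable unless NP ⊆ BPP.

**Remark 3** Fix $p_e>0$, $\sigma$ and $\alpha$, and let $\gamma=0$. By (b) and its proof, the ratio of the expected score to the expected optimum tends to one as the minimum coverage and minimum read length grow, uniformly over layouts.

## Results and discussion

### Paired-end reads with long inserts

Local reads have small conductance on a long block, so (7) is weak for them. Nevertheless, constant coverage suffices to phase the whole block.

We use the following idealization of the libraries simulated in [14]. Fix $b\in(0,1]$ and an integer $w$. Every pair of sites at a distance between $w$ and $(1+b)w$ is covered by an independent Poisson number of two-site reads, with mean $c/w$. These numbers are independent of the marks and of $V$. The expected coverage is at most $4c$.

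**Theorem 3** *Fix $b,\sigma,\alpha,p_e$ and $\varepsilon>0$, and let $\gamma=0$. There is a constant $C'$ with the following property. If*
$$c\ge C'\qquad\text{and}\qquad C'\ln m\le w\le m/3,$$
*then a polynomial-time algorithm attains $\mathrm{CPR}\ge1-\varepsilon$ on smoothed instances with probability at least $1-1/m$.*

The algorithm runs RigidHap on overlapping windows and joins the results. The logarithm reflects the connectivity of the data: a given position is spanned by no read with probability $e^{-O(cw)}$.

### Necessity of the assumptions

Theorem 1 needs high coverage, many partners and random private alleles. Coverage is needed simply to observe every haplotype at most sites. The other two requirements are needed for computational reasons, even without sequencing errors.

**Theorem 4** *Let $k=3$, $\alpha_h=1/3$ and $p_e=\gamma=0$. There are constants $\varepsilon_1,\sigma_1>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the following families admits a randomized polynomial-time algorithm that always returns three haplotypes and has $\mathbb E\,\mathrm{MEC}\le\varepsilon_1|\Omega|$:*

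*(a) arbitrary haplotypes on layouts with $\Delta\le\Delta_0$, for any fixed $\Delta_0>0$;*

*(b) smoothed instances with $\sigma=\sigma_1$ on layouts with all $c_j\ge c_0$, for any fixed $c_0$.*

In the instances constructed for (a), every site has a private allele. It is thus the random placement of these alleles that matters. Part (b) shows that sequencing the same pairs of sites more deeply cannot substitute for linking each site to many others.

## Conclusion

We showed that smoothed polyploid haplotypes can be assembled in polynomial time with small switch distance on every well-spread layout, and that a constant coverage suffices. The number of haplotypes, their abundances and the genotypes need not be known, although the error rate and lower bounds on abundance and on the density of private alleles must be. A high CPR follows for layouts of good conductance and for paired-end reads with long, variable inserts.

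The results are theoretical. The constants are large, and we make no claim about the coverages used in current experiments. The optimal dependence on $\Delta$ and on the ploidy remains open. It would also be of interest to obtain the same guarantee for an iterative method as fast as AltHap.

## Additional file 1: Proofs

We write $A\lesssim B$ if $A\le K^{O(1)}B$ with a universal exponent. Since $K\ge2$, this absorbs numerical constants. Norms of linear maps without a subscript are operator norms. Define
$$\xi_j^h=\frac{\mathbf 1\{\tau_j=h\}}{\sigma},\qquad \eta_1=F(v),\qquad\eta_2=\sum_{h=1}^k\Big\|\sum_j\pi_j(\xi_j^h-1)P_jP_j^\top\Big\|_G,$$
where $P_j$ is the $j$th row of $P$ written as a column vector. Put $\eta=\eta_1+\eta_2$.

### A. Probabilistic estimates

Let $\epsilon_i$ be independent uniform signs. We use three standard facts [22, 23].

- *Grothendieck's inequality:* $\|M\|_G\le2\max s^\top Mt$, where $s,t$ range over sign vectors.
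- *Symmetrization:* $\mathbb E\|\sum_i(Y_i-\mathbb EY_i)\|\le2\,\mathbb E\|\sum_i\epsilon_iY_i\|$ for independent $Y_i$ and any norm.
- *Contraction:* $\mathbb E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le L\,\mathbb E\sup_{t\in T}\sum_i\epsilon_it_i$ for $L$-Lipschitz functions $\varphi_i$.

**Lemma 1** *If $\|a_i\|_1\le1$ and $\lambda_i\ge0$, then*
$$\mathbb E\Big\|\sum_i\epsilon_i\lambda_ia_ia_i^\top\Big\|_G\le8\sum_s\Big(\sum_i\lambda_i^2a_i(s)^2\Big)^{1/2}.$$

*Proof.* We have $\langle a,s\rangle\langle a,t\rangle=\langle a,\frac{s+t}2\rangle^2-\langle a,\frac{s-t}2\rangle^2$. By Grothendieck's inequality and the symmetry of the signs, the left side is at most
$$4\,\mathbb E\sup_{\|u\|_\infty\le1}\sum_i\epsilon_i\lambda_i\langle a_i,u\rangle^2.$$
For $\lambda_i>0$, the function $t\mapsto t^2/\lambda_i$ is 2-Lipschitz on $[-\lambda_i,\lambda_i]$. Contraction bounds the display by $8\sum_s\mathbb E|\sum_i\epsilon_i\lambda_ia_i(s)|$, and the Cauchy–Schwarz inequality finishes the proof. ∎

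**Lemma 2** *We have $\mathbb E\eta_1=O(\theta^{-2}(\Delta+\gamma))$ and $\mathbb E\eta_2\le16k\sigma^{-1}\sum_j\pi_jd_j^{-1/2}$.*

*Proof.* Condition on $V$, and first let $\gamma=0$. The reads are independent and $\|r_{ij}\|_1\le2/\theta$. Bounding each coordinate by its standard deviation gives
$$\mathbb E\|\hat g-g(v)\|_1\le\frac{8}{\theta|\Omega|}\sum_j\sqrt{c_j}\le\frac{8\Delta}\theta.$$

Let $a_i\in\mathbb R^{4m}$ have blocks $\theta r_{ij}/(2L_i)$ for $j\in\Omega_i$ and be zero elsewhere. Put $\lambda_i=4L_i^2/(\theta^2(L_i-1)|\Omega|)$. Then $\|a_i\|_1\le1$ and $\lambda_i|a_i(s)|\le8/(\theta^2|\Omega|)$.

The matrix $\hat G$ is $\sum_i\lambda_ia_ia_i^\top$ with its diagonal blocks removed. The block-diagonal part of a matrix has Grothendieck norm no larger than the whole, as one sees by tensoring the test vectors of site $j$ with $e_j$. Removing it therefore at most doubles the norm. Symmetrization and Lemma 1 give
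$$\mathbb E\|\hat G-G(v)\|_G=O\Big(\frac{\sum_j\sqrt{c_j}}{\theta^2|\Omega|}\Big)=O(\Delta/\theta^2).$$
Altering one entry changes $\hat G$ and $\hat g$ by $O(1/(\theta^2|\Omega|))$ in the entrywise $\ell_1$ norm, which dominates $\|\cdot\|_G$. This accounts for $\gamma$.

For $\eta_2$, symmetrize over the independent marks and apply Lemma 1 with $a_j=P_j$ and $\lambda_j=\pi_j\xi^h_j\le\pi_j/\sigma$. By reversibility, $(\sum_j\pi_j^2P_{jj'}^2)^{1/2}=\pi_{j'}d_{j'}^{-1/2}$. Summing over $j'$ and $h$ gives the claim. ∎

### B. Rigidity of the fitted vectors

Sections B and C, up to and including Proposition 1, use no randomness of the data. They hold for any symmetric probability matrix $Q$ with zero diagonal and positive row sums, any arrays $\hat G,\hat g$, and any marks and haplotypes obeying step 2 of Definition 1.

Since $v$ is feasible in (4), the minimizer $z$ satisfies
$$\|G(z)-G(v)\|_G+\|g(z)-g(v)\|_1\le2\eta_1.\tag{8}$$
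We regard the vectors $z_{ja}$ as lying in a Euclidean space $H$ of dimension at least $k$.

**Lemma 3** *There are linear isometries $U_j:\mathbb R^k\to H$ such that*
$$\sum_j\pi_j\sum_a\|z_{ja}-U_jv_{ja}\|^4+\sum_{j,j'}Q_{jj'}\|U_j-U_{j'}\|^2\lesssim\eta.$$

*Proof.* For scalar or $H$-valued functions on the sites, let $\langle u,u'\rangle_\pi=\sum_j\pi_j\langle u_j,u'_j\rangle$. The operator $P$ is a self-adjoint contraction for this inner product. For numbers, write $A\approx B$ if $|A-B|\lesssim\eta$.

*Step 1: a slowly varying field for each haplotype.* Fix $h$, suppress it from the notation, and put
$$\zeta_j=z_{j,x_j(h)},\qquad f=P(\xi\zeta).$$
Then $\|f_j\|\le1/\sigma$. By the definition of $\eta_2$,
$$\langle Pu,\xi\,Pu'\rangle_\pi\approx\langle Pu,Pu'\rangle_\pi\tag{9}$$
for all $u,u'$ bounded pointwise by $2/\sigma$. This includes functions that depend on the marks.

Take $u=1$, and take $u'=1,\xi,P\xi$ in turn. We obtain
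$$\langle1,\xi\rangle_\pi\approx1,\qquad\langle\xi,P\xi\rangle_\pi\approx1,\qquad\|P\xi\|_\pi^2\approx1,\quad\text{and hence}\quad\|P\xi-1\|_\pi^2\lesssim\eta.\tag{10}$$

If $\xi_{j'}\ne0$, then $v_{j',x_{j'}(h)}=\sqrt{\alpha_h}\,e_h$. Test the matrix in (8) against arbitrary signs on the left and against $\sigma\xi_{j'}\mathbf 1\{b=x_{j'}(h)\}$ on the right. This gives
$$\sum_j\pi_j\sum_a\Big|\langle z_{ja},f_j\rangle-\alpha_h\mathbf 1\{x_j(h)=a\}(P\xi)_j\Big|\le2\eta_1/\sigma.\tag{11}$$

We now have
$$\langle\zeta,\xi\zeta\rangle_\pi\approx\alpha_h,\qquad\langle\zeta,\xi f\rangle_\pi\approx\alpha_h,\qquad\langle\zeta,\xi Pf\rangle_\pi=\|f\|_\pi^2.$$
The first relation follows from the second term of (8) together with (10). The second follows from (11) and (10), and the third from self-adjointness.

Let $\|u\|_\xi^2=\langle u,\xi u\rangle_\pi$. Both $f$ and $Pf$ have the form required in (9), so
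$$\|\zeta-f\|_\xi^2\approx\|f\|_\pi^2-\alpha_h,\qquad\|\zeta-Pf\|_\xi^2\approx\alpha_h-2\|f\|_\pi^2+\|Pf\|_\pi^2.$$
Adding these yields
$$\|\zeta-f\|_\xi^2+\|\zeta-Pf\|_\xi^2+\big(\|f\|_\pi^2-\|Pf\|_\pi^2\big)\lesssim\eta.$$
All three terms are nonnegative, so each is $\lesssim\eta$. By (9) and the triangle inequality, $\|f-Pf\|_\pi^2\approx\|f-Pf\|_\xi^2\lesssim\eta$. Consequently,
$$\sum_{j,j'}Q_{jj'}\|f_j-f_{j'}\|^2=\|f-Pf\|_\pi^2+\|f\|_\pi^2-\|Pf\|_\pi^2\lesssim\eta.\tag{12}$$

*Step 2: the fields form frames.* Restore the index $h$. Write $A_j\simeq B_j$ if $\sum_j\pi_j\|A_j-B_j\|^2\lesssim\eta$. All quantities below are bounded by $K^{O(1)}$, so a bound on a mean absolute value implies a bound of the same form on the mean square. Thus (8), (10) and (11) give
$$\|z_{ja}\|^2\simeq\|v_{ja}\|^2,\qquad\langle z_{ja},f_j^h\rangle\simeq\alpha_h\mathbf 1\{x_j(h)=a\}.\tag{13}$$
For $h,l\in[k]$,
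$$\begin{aligned}\langle f_j^l,f_j^h\rangle&=\sum_{j'}P_{jj'}\xi^l_{j'}\langle\zeta^l_{j'},f_j^h\rangle\simeq\sum_{j'}P_{jj'}\xi^l_{j'}\langle\zeta^l_{j'},f_{j'}^h\rangle\\&\simeq\alpha_h\mathbf 1\{h=l\}(P\xi^l)_j\simeq\alpha_h\mathbf 1\{h=l\}.\end{aligned}$$
The first approximation uses Jensen's inequality and (12). The second uses Jensen's inequality, (13), and the fact that $x_{j'}(l)$ is private when $\xi^l_{j'}\ne0$. The third uses (10).

Define $T_j:\mathbb R^k\to H$ by $T_je_h=f_j^h/\sqrt{\alpha_h}$. We have shown that $T_j^\top T_j\simeq I$ and $T_j^\top z_{ja}\simeq v_{ja}$. Therefore
$$\|z_{ja}-T_jv_{ja}\|^2=\|z_{ja}\|^2-2\langle T_j^\top z_{ja},v_{ja}\rangle+v_{ja}^\top T_j^\top T_jv_{ja}\simeq0.$$
Obtain $U_j$ by replacing every singular value of $T_j$ by one. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $U_j\simeq T_j$. The last display, (12) and boundedness now give the lemma. ∎

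### C. Decoding and the proof of Theorem 1

Put $\delta=\alpha/20$. Call a site $j$ *good* if the following hold.

- (i) $(P\xi^h)_j\ge1/2$ for every $h$.
- (ii) $\|z_{ja}-U_jv_{ja}\|\le\delta$ for every $a$.
- (iii) The sites $j'$ with $\|z_{j'b}-U_jv_{j'b}\|>\delta$ for some $b$ have total weight $\sum P_{jj'}<\sigma/16$.

Call a link good if both ends are good and $\|U_j-U_{j'}\|\le\delta$. Let $\beta$ be the $Q$-probability of the links that are not good.

Note that $\|z_{j'b}-U_jv_{j'b}\|\le\|z_{j'b}-U_{j'}v_{j'b}\|+\|U_j-U_{j'}\|$. Hence Lemma 3, (10) and Markov's inequality give $\beta\lesssim\eta$. The sites that are not good have $\pi$-probability at most $\beta$.

**Lemma 4** *At a good site $j$, exactly $k$ vectors are kept. There are permutations $\psi_j$ of $[k]$ such that $A_j=x_j\circ\psi_j$ at good sites and $M_{jj'}=\psi_{j'}^{-1}\circ\psi_j$ on good links.*

*Proof.* For $S\subseteq[k]$, let $v_S=\sum_{h\in S}\sqrt{\alpha_h}\,e_h$. By (iii), the vectors that are not within $\delta$ of any $U_jv_S$ have total weight below $\sigma/4$. Every popular vector is therefore within $3\delta$ of some $U_jv_S$. We call $S$ its *type*. The type is unique, because distinct vectors $v_S$ are at least $\sqrt\alpha>6\delta$ apart.

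All vectors involved have length at most one. So the inner product of popular vectors of types $S$ and $S'$ is within $6\delta=0.3\alpha$ of $\sum_{h\in S\cap S'}\alpha_h$. This has three consequences:

- No popular vector has empty type.
- Two popular vectors have inner product below $\alpha/2$ exactly when their types are disjoint.
- A vector of type $S\supsetneq\{h\}$ is scanned after every vector of type $\{h\}$.

By (i) and (iii), for each $h$ the vectors within $\delta$ of $U_jv_{\{h\}}$ have weight at least $\sigma/2-\sigma/16\ge\sigma/4$. They lie within $2\delta$ of each other and have squared norm above $\alpha/2$. Thus a popular vector of type $\{h\}$ exists.

Induction along the scan now shows that the first vector of each singleton type is kept and that no other vector is. Let $\{\psi_j(t)\}$ be the type of $y_{jt}$, and write $h=\psi_j(t)$.

By (ii), $\langle z_{ja},y_{jt}\rangle$ is within $4\delta$ of $\alpha_h\mathbf 1\{x_j(h)=a\}$. On a good link, $\langle y_{jt},y_{j't'}\rangle$ is within $7\delta$ of $\alpha_h\mathbf 1\{\psi_{j'}(t')=h\}$. Since $7\delta<\alpha/2$, both threshold rules are correct. ∎

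Say that the rounding *respects* a link if $\operatorname{rk}_{j'}\circ M_{jj'}=\operatorname{rk}_j$. Let $\nu$ be the $Q$-probability of the links it does not respect. The algorithm can compute $\nu$.

**Proposition 1** *We have $\mathbb E_\omega\mathrm{SD}\lesssim\sqrt\eta$. If step 5 is repeated $N$ times and the outcome with least $\nu$ is kept, then $\mathrm{SD}\lesssim\sqrt\eta$ with probability at least $1-2^{-N}$.*

*Proof.* If $\beta\ge1/2$, both claims follow from $\mathrm{SD}\le1$. Otherwise $\hat k=k$. Define $\psi_j$ arbitrarily at sites that are not good. The choice $u_{jt}=e_{\psi_j(t)}$ shows that the optimum in step 4 is at most $2k\beta$.

For a link, let $D_t=\|u_{jt}-u_{j',M_{jj'}(t)}\|$. If the link is not respected, some pair $s\ne t$ is ordered differently at its two ends. The two relevant difference vectors have length $\sqrt2$ and lie within $D_s+D_t$ of each other. A Gaussian hyperplane separates them with probability equal to their angle divided by $\pi$, which is at most $(D_s+D_t)/(2\sqrt2)$.

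Summing over pairs bounds the failure probability by $k^{3/2}(\sum_tD_t^2)^{1/2}/(2\sqrt2)$. Jensen's inequality then gives $\mathbb E_\omega\nu\le k^2\sqrt\beta$.

Take $\rho_j=\psi_j\circ\operatorname{rk}_j^{-1}$ in (2). By Lemma 4, $\hat x_j=x_j\circ\rho_j$ at good sites, and $\rho_j=\rho_{j'}$ on good links that are respected. Hence $\mathrm{SD}\le2\beta+\nu$. This proves the first claim, and Markov's inequality applied to each repetition proves the second. ∎

Theorem 1 follows from Proposition 1, Lemma 2 and Jensen's inequality. ∎

### D. Proof of Theorem 2

(a) We show that $\mathrm{MEC}(\hat V)\le\mathrm{MEC}(V)+|\Omega|\,\mathrm{SD}$. This is trivial if $\hat k\ne k$. Otherwise fix optimal permutations in (2).

For read $i$, let $h$ be its nearest true haplotype and choose $j\in\Omega_i$ uniformly. The estimated haplotype $\rho_j^{-1}(h)$ agrees with haplotype $h$ at each $j'\in\Omega_i$ for which $\rho_{j'}=\rho_j$ and $\hat x_{j'}=x_{j'}\circ\rho_{j'}$. The extra cost of the read is therefore at most
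$$\sum_{j'\in\Omega_i}\mathbf 1\{\hat x_{j'}\ne x_{j'}\circ\rho_{j'}\}+\frac1{L_i}\sum_{j,j'\in\Omega_i}\mathbf 1\{\rho_j\ne\rho_{j'}\}.$$
Summing over reads proves the inequality. Finally, $\mathbb E\,\mathrm{MEC}(V)\le(p_e+\gamma)|\Omega|$.

(b) Condition on $V$ and on the origins of the reads. There are $k^n4^{mk}$ ways to choose $k$ haplotypes and assign the reads to them. For each, the number of mismatches is a sum of $|\Omega|$ independent indicators with means $p_e$ or $1-p_e/3\ge p_e$. Hoeffding's maximal inequality [23] gives
$$\mathbb E\,\mathrm{OPT}\ge p_e|\Omega|-\sqrt{|\Omega|(n\ln k+mk\ln4)/2}.$$
Combine this with (a).

(c) Note that $b,\phi\le1$, so $1-\mathrm{CPR}\le\mathrm{SD}/(b\phi)$ holds if $\hat k\ne k$. Otherwise partition the sites by the value of $\rho_j$. Every class except the largest has probability at most $1/2$. The total probability of these classes is thus at most the second term of (2) divided by $\phi$.

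Under the permutation of the largest class, the incorrect columns have $\pi$-probability at most $\mathrm{SD}/\phi$. There are at most $m\,\mathrm{SD}/(b\phi)$ of them, and (7) follows. ∎

### E. Proof of Theorem 3

Implicit constants may depend on $b,\sigma,\alpha,p_e,\varepsilon$, but not on $c,w,m$. Cut $[m]$ into segments of length $w$, adding the remainder to the last one. A *window* $I$ consists of three consecutive segments, so $3w\le|I|<4w$.

Call two sites *joined* if their distance lies in $[w,(1+b)w]$, and put $s=\lfloor bw/10\rfloor$. We use the following observation.

(∗) For every interval $J\subseteq I$ of at most $4s$ sites, there is an interval $J'\subseteq I$ of $s$ sites such that all of $J$ is joined to all of $J'$.

Indeed, $I$ has at least $w+s$ sites on one side of $J$, and we may take those at offsets $w+1,\dots,w+s$ from that end of $J$.

*Assembly within a window.* Let $Q$ be uniform on the ordered joined pairs in $I$. By (∗), $\pi_j=\Theta(1/w)$ and $d_j\ge s$. The expected number of entries in reads contained in $I$ is $N_I=\Theta(cw)$. Form the statistics (3) from these reads, with $N_I$ in place of $|\Omega|$. Given $V$, their means are again $G(v)$ and $g(v)$.

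Fix a small constant $\eta_0>0$. By Grothendieck's inequality, $\eta_1$ is at most three times the maximum of $2^{O(w)}$ centered compound Poisson sums. Each sum has $N_I/2$ terms on average, all of size $O(1/N_I)$. By Bernstein's inequality, each exceeds $\eta_0/3$ with probability $e^{-\Omega(\eta_0^2cw)}$. For large $c$, it follows that $\eta_1\le\eta_0$ except with probability $e^{-w}$.

The proof of the second bound in Lemma 2 applies to this $Q$ and gives $\mathbb E\eta_2=O(s^{-1/2})$. Changing one mark changes $\eta_2$ by at most $2\pi_j/\sigma=O(1/w)$. For large $w$, the bounded differences inequality [23] gives $\eta_2\le\eta_0$ except with probability $e^{-\Omega(w)}$.

Proposition 1 with $w$ repetitions now yields $\mathrm{SD}=O(\sqrt{\eta_0})$ in the window, except with probability $e^{-\Omega(w)}$. In particular, $\hat k=k$.

*One permutation per window.* Divide $I$ into $O(1)$ consecutive blocks with sizes between $s$ and $2s$. By (∗), any two consecutive blocks are completely joined to a common interval of $s$ sites.

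Connect two independent uniform sites $j,j'\in I$ by a path through uniform sites of these intervals and of the intervening blocks. The path has $O(1)$ links, and each equals any given pair with probability at most $1/s^2$. Every joined pair has $Q$-probability at least $1/(16w^2)$. Hence $\Pr(\rho_j\ne\rho_{j'})=O(\mathrm{SD})$.

It follows that, under a single permutation, the estimate is correct at all but $O(w\,\mathrm{SD})$ sites of the window. Choose $\eta_0$ so that this number is at most $\varepsilon'w$, where $\varepsilon'=\min\{\varepsilon,\sigma/10\}$.

*Joining windows.* Except with probability $e^{-\Omega(w)}$, a segment contains at least $\sigma w/2$ sites with each mark $h$. Any two true haplotypes then differ in at least that many of its sites.

On a segment shared by consecutive windows, two estimates of the same haplotype differ in at most $2\varepsilon'w$ sites. Estimates of different haplotypes differ in at least $\sigma w/2-2\varepsilon'w>2\varepsilon'w$ sites. Matching each estimate to its nearest neighbor therefore aligns all windows correctly.

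On each segment, output the estimate from a window containing it. At most $\varepsilon m$ columns are wrong. The total failure probability is $me^{-\Omega(w)}$, which is at most $1/m$ for large $C'$. ∎

### F. Proof of Theorem 4

We use the following result [24, 25]. For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic. Denote two of the nucleotides by 0 and 1.

*Construction for (a).* Replace each vertex by $t$ sites. For each edge, cover each of its $t^2$ pairs of sites by $T$ two-site reads. Let each read independently show 10, 01 or 00, with equal probabilities. Then $\Delta\le2(5t)^{-1/2}\le\Delta_0$ for a large constant $t$.

Suppose the graph has a proper coloring. At every site, place the allele 1 on the haplotype given by the color of its vertex, and place 0 on the other two. Error-free reads of these haplotypes have exactly the distribution just described. The reduction thus samples a valid instance without knowing the coloring.

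*Construction for (b).* Use the same layout with $t=1$ and $T\ge c_0$. Draw marks with $\sigma_1=\varepsilon_0/1440$. Call a site *spoiled* if it or one of its neighbors has a nonzero mark. Given a proper coloring, define the columns as follows.

- A site with mark $h\ge1$ has the allele 1 on haplotype $h$ only.
- Every other spoiled site has the allele 0 on all haplotypes.
- An unspoiled site has the column prescribed by the coloring.

This is a smoothed instance, and its reads can again be sampled without the coloring. Between two unspoiled sites they are as in (a). Between two spoiled sites both columns are known. In a mixed pair the spoiled site is unmarked and shows 0, while the other site shows 1 with probability $1/3$. The expected fraction of pairs containing a spoiled site is at most $36\sigma_1=\varepsilon_0/40$.

*Analysis of both constructions.* Call a pair of sites *usable* if neither site is spoiled and each of 10, 01 and 00 occurs in at least $T/4$ of its reads. In (a), no site is spoiled. For a large constant $T$, the expected fraction of unusable pairs is at most $\varepsilon_0/20$. With probability at least $0.9$, this fraction is at most $\varepsilon_0/2$.

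Given any three haplotypes, color each site by the first haplotype carrying 1 there, or arbitrarily if there is none. If the three haplotypes display all of 10, 01 and 00 on a pair, its sites receive different colors. Every monochromatic usable pair therefore contributes at least $T/4$ to the MEC score.

Suppose the graph is of the second kind. Choosing one random site for each vertex shows that at least an $\varepsilon_0$ fraction of the $|\Omega|/(2T)$ pairs are monochromatic. With probability at least $0.9$, every choice of three haplotypes then has
$$\mathrm{MEC}\ge\frac{\varepsilon_0}2\cdot\frac{|\Omega|}{2T}\cdot\frac T4=\frac{\varepsilon_0|\Omega|}{16}.$$

Set $\varepsilon_1=\varepsilon_0/200$. If the graph is 3-colorable, an algorithm with the stated guarantee returns a score below this threshold with probability at least $0.9$, by Markov's inequality. It would thus distinguish the two cases in randomized polynomial time. ∎

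## Abbreviations

CPR: Correct phasing rate; MEC: Minimum error correction; SD: Switch distance
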